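# A short proof of the high-dimensional consistency of the AIC for normal multivariate linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yanagihara, Wakaki and Fujikoshi (2015) determined, apart from boundary cases, which penalties make a log-likelihood-based information criterion consistent in normal multivariate linear regression. In their setting the number $p$ of responses diverges with $p/n\to c_0\in[0,1)$, the candidate set is fixed and contains the true model, and the nonzero noncentrality eigenvalues are of order $np$. We give a short, self-contained proof of both the consistency and the inconsistency parts of their theorem. We orthogonalize the responses one at a time, starting with those that carry the omitted signal, and control the remaining ones by the moments of a beta variable. No Wishart distribution theory or cumulant estimate is needed. The same argument proves their sufficient condition for a growing candidate set, with an exponential error bound. That condition needs a hypothesis which the original proof uses tacitly: the penalty requirement must also cover the union of each candidate with the true model.

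**MSC 2010 subject classifications:** Primary 62J05; secondary 62E20.

**Keywords and phrases:** AIC, BIC, high-dimensional asymptotic framework, multivariate linear model, step-down decomposition, variable selection.

## 1. Introduction

Consider $n$ observations on $p$ responses, collected in an $n\times p$ matrix $Y$, together with a nonrandom $n\times k$ design matrix $X$ of rank $k$, where $n>p+k+1$. A subset $j$ of $\omega=\{1,\dots,k\}$, of size $k_j$, picks out a submatrix $X_j$ of columns of $X$ and defines the model

$$Y\sim N_{n\times p}(X_j\Theta_j,\ \Sigma_j\otimes I_n).\tag{1.1}$$

The data follow (1.1) for a subset $j_*$, with coefficient matrix $\Theta_*$ and positive definite covariance matrix $\Sigma_*$. We abbreviate $X_{j_*}$ and $k_{j_*}$ to $X_*$ and $k_*$. A criterion that chooses from a set $\mathcal J$ of $K$ candidates is called consistent if it chooses $j_*$ with probability tending to one.

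For fixed $p$, the BIC [12] is consistent under the usual regularity conditions, whereas the AIC [1] is in general not (see, e.g., [10]). Yanagihara, Wakaki and Fujikoshi [16] showed that these roles can be reversed when $p$ grows. They worked in two frameworks.

- The high-dimensional (HD) framework: $n,p\to\infty$ and $c_{n,p}=p/n\to c_0\in[0,1)$, with $\mathcal J$ and $j_*$ fixed.
- The high-dimensional and large-model (HD-LM) framework: $n$ and $p$ behave in the same way, but $\mathcal J$ and $j_*$ may vary, subject to $\max_{j\in\mathcal J}k_j/n\to0$ and $K=o(p^a)$ for some $a>0$.

Their main result, [16, th. 3.2], concerns the HD framework. Its proof splits a residual matrix into three independent Wishart matrices, converts ratios of $p\times p$ determinants into ratios of smaller Wishart determinants, and applies bounds from [13] for the cumulants of Wilks' statistic. The HD-LM result, [16, th. 3.3], requires in addition the cumulants of a Wishart log-determinant and inequalities for the digamma function.

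Several related results are available. Other criteria and other orders of the noncentrality matrix are treated in [6], and differences of Wishart log-determinants are studied in [15]. Kono and Kubokawa [9] give the sufficiency part under only a lower bound on the eigenvalues, and also allow bounded $p$. Bai, Fujikoshi and Hu [3] use random matrix theory to treat nonnormal errors when $p/n$ and $k/n$ have positive limits and $k_*$ is fixed.

In this paper, we prove both high-dimensional theorems of [16] from two elementary lemmas. The idea is to work with the columns of $Y$. After a rotation, the signal omitted by a model lies in the first few columns. If Gram–Schmidt orthogonalization starts with these, the likelihood ratio splits into a signal factor, which can be estimated directly, and a product of scalar beta variables.

The factorization is classical. It is the step-down decomposition of Wilks' statistic (see [14], [11] and [2, chap. 8]), and the noncentral case of rank one is studied in [7]. Moment generating functions have also been used for this statistic in high dimensions [8]. From [16] we keep the comparison of $j$ with $j\cup j_*$ and, in the HD-LM framework, the chi-square bound for a square block of noise. Our contribution is to show that these elementary facts suffice for the whole proof.

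Section 2 fixes the notation, Section 3 states the results, and Section 4 compares the proofs. All proofs are in the Appendix.

## 2. Preliminaries

Let $Q_j$ be the orthogonal projection onto the orthogonal complement of the column space of $X_j$. Up to a constant common to all models, the criteria considered are

$$\mathrm{IC}_m(j)=\mathcal L(j)+m(j),\qquad \mathcal L(j)=n\log\det(n^{-1}Y'Q_jY),$$

where $m(j)$ is a nonrandom penalty defined for all $j\subseteq\omega$. Let $\hat j_m$ be a minimizer over $\mathcal J$. The AIC, the $\mathrm{AIC_c}$ [4], the BIC and the CAIC [5] are obtained by multiplying $pk_j+p(p+1)/2$ by

$$2,\qquad \frac{2n}{n-k_j-p-1},\qquad \log n,\qquad 1+\log n,$$

respectively.

Put $\mathcal J_+=\{j\in\mathcal J: j_*\subseteq j\}$ and $\mathcal J_-=\mathcal J\setminus\mathcal J_+$, and write $j_+=j\cup j_*$. The noncentrality matrix of $j$ is

$$\Omega_j=\Sigma_*^{-1/2}\Theta_*'X_*'Q_jX_*\Theta_*\Sigma_*^{-1/2}.$$

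We denote its rank by $\gamma_j$ and its positive eigenvalues by $\lambda_{j,1}\ge\dots\ge\lambda_{j,\gamma_j}$. Since $Q_j$ annihilates the columns of $X_*$ indexed by $j\cap j_*$, we have $\gamma_j\le k_{j_+}-k_j\le k_*$.

The threshold for overspecified models involves the continuous, strictly increasing function

$$g(c)=\int_0^1\frac{du}{1-cu}\qquad(0\le c<1).$$

Thus $g(0)=1$ and $g(c)=-c^{-1}\log(1-c)$ for $c>0$. We put $g_0=g(c_0)$.

The following are assumptions 1 and 3 of [16].

**Assumption 1.** $j_*\in\mathcal J$.

**Assumption 2.** For each $j\in\mathcal J_-$, the rank $\gamma_j\geq1$ is constant, $\liminf\lambda_{j,\gamma_j}/(np)>0$ and $\limsup\lambda_{j,1}/(np)<\infty$.

## 3. Main results

We begin with [16, th. 3.2], keeping the labels of its conditions. The limits in these conditions need not exist in our version (the proof is in Appendix A.1).

**Theorem 3.1.** *Let assumptions 1 and 2 hold in the HD framework.*

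(i) *We have $P(\hat j_m=j_*)\to1$ if both of the following hold.*

C2-1. *For every $j\in\mathcal J_-$,*
$$\liminf\frac{m(j)-m(j_*)}{n\log p}>-\gamma_j.$$

C2-2. *For every $j\in\mathcal J_+\setminus\{j_*\}$,*
$$\liminf\frac{m(j)-m(j_*)}{p}>(k_j-k_*)g_0.$$

(ii) *We have $P(\hat j_m=j_*)\to0$ if, for at least one $j$, the relevant inequality holds with "$\limsup$" and "$<$" in place of "$\liminf$" and "$>$".*

For the four standard criteria this gives the following (the proof is in Appendix A.4). Let $c_{\rm a}\approx0.797$ solve $g(c_{\rm a})=2$.

**Corollary 3.1.** *Let assumptions 1 and 2 hold in the HD framework.*

(i) *The AIC is consistent if $c_0<c_{\rm a}$. It is inconsistent if $c_0>c_{\rm a}$ and $\mathcal J_+\ne\{j_*\}$.*

(ii) *The $\mathrm{AIC_c}$ is consistent.*

(iii) *The BIC and the CAIC are consistent if $\gamma_j>c_0(k_*-k_j)$ for all $j\in\mathcal J_-$. They are inconsistent if $\gamma_j<c_0(k_*-k_j)$ for some $j\in\mathcal J_-$.*

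The next result is [16, th. 3.3] with an error bound added and with the range of C3-2 corrected as explained below. The quantities $k_*$, $\gamma_j$ and $K$ may be unbounded (the proof is in Appendix A.5).

**Theorem 3.2.** *Let assumption 1 hold in the HD-LM framework. Suppose that there are constants $\delta_1,\delta_2,\delta_3>0$ such that the following hold for all large $n$.*

C3-1. *For every $j\in\mathcal J_-$ there is an integer $q\in[1,\gamma_j]$ with $\lambda_{j,q}>q^2n^{\delta_1}$ and*
$$\log\frac{\beta_{j,q}}{n-p-k_{j_+}+(q+1)/2}-\frac{m(j_+)-m(j)}{qn}>\delta_2,$$
*where $\beta_{j,q}=(\lambda_{j,1}\cdots\lambda_{j,q})^{1/q}$.*

C3-2. *For every $\ell\in\{j_+:j\in\mathcal J\}\setminus\{j_*\}$,*
$$\frac{m(\ell)-m(j_*)}{p(k_\ell-k_*)}>g(c_{n,p})+\delta_3.$$

*Then there is $\eta>0$ such that, for all large $n$,*

$$P(\hat j_m\ne j_*)\le K\exp\big(-\eta\min\{p,n^{\delta_1}\}\big).\tag{3.1}$$

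*In particular, the criterion is consistent.*

In [16], C3-2 is written only for $\ell\in\mathcal J_+\setminus\{j_*\}$. The two versions coincide when $j_+\in\mathcal J$ for all $j\in\mathcal J$, as happens for nested candidates and for all subsets. The proof in [16] uses this property when it bounds $P(\hat j_m=j)$ by $P(\mathrm{IC}_m(j)<\mathrm{IC}_m(j_+))$.

Some such hypothesis is necessary. Take $\mathcal J=\{\{1\},\{2\}\}$, $j_*=\{1\}$, $X'X=nI_2$, $\Theta_*=(1,\dots,1)$ and $\Sigma_*=I_p$. Let $m(\{1\})=n^2$ and $m(\{2\})=m(\{1,2\})=1$. Then $\lambda_{\{2\},1}=np$, so C3-1 holds, and $\mathcal J_+\setminus\{j_*\}$ is empty. Nevertheless $P(\hat j_m=j_*)\to0$ by Theorem 3.1(ii).

## 4. Conclusion and discussion

The proof rests on two lemmas. Lemma A.1 is Gram–Schmidt orthogonalization together with the independence of orthogonal projections of a normal vector. It replaces the Wishart decompositions of [16] and the reduction to smaller Wishart matrices. Lemma A.2 is Markov's inequality applied to a beta moment. It replaces the cumulant and digamma estimates, and it treats $c_0=0$ and $c_0>0$ together.

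The argument also explains the two thresholds. Each of the $\gamma_j$ signal columns multiplies the determinant ratio by a factor of order $np/n=p$, which gives C2-1. For each superfluous regressor, the $i$th noise column adds about $1/(n-i)$ to the logarithm of the ratio. These terms sum to about $pg_0/n$, which gives C2-2.

Normality is essential to Lemma A.1, so the method does not recover the nonnormal results of [3]. We have not revisited the classical fixed-$p$ result [16, th. 3.1].

## Appendix

### A.1. The proof of Theorem 3.1

We first state two lemmas that serve both theorems. Their proofs follow this subsection.

For $j\subseteq\ell$, put

$$T(j,\ell)=\frac{\mathcal L(j)-\mathcal L(\ell)}{n}=\log\frac{\det(Y'Q_jY)}{\det(Y'Q_\ell Y)}.$$

We need only pairs $j\subsetneq\ell$ with $j_*\subseteq\ell$ and $k_\ell\le2\max_{j'\in\mathcal J}k_{j'}$. In both frameworks $k_\ell=o(n)$ uniformly over these pairs. Fix such a pair, and put $d=k_\ell-k_j$.

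Replacing $Y$ by $YC$, with $C$ nonsingular, does not change $T(j,\ell)$. Take $C=\Sigma_*^{-1/2}O$, where $O$ is orthogonal and $O'\Omega_jO$ is diagonal with nonincreasing entries. We may therefore assume that

$$Y=M+\mathcal E,\qquad Q_\ell M=0,\qquad M'Q_jM=\mathrm{diag}(\lambda_{j,1},\dots,\lambda_{j,\gamma_j},0,\dots,0),\tag{A.1}$$

where $M$ is nonrandom and $\mathcal E$ has independent $N(0,1)$ entries.

Let $y_1,\dots,y_p$ be the columns of $Y$, and let $Y_q$, $M_q$ and $\mathcal E_q$ consist of the first $q$ columns of $Y$, $M$ and $\mathcal E$. Put $D_q=\det(Y_q'Q_jY_q)$, with $D_0=1$.

**Lemma A.1.** *There are random variables $A_i\ge0$ and $B_i>0$, each a function of $y_1,\dots,y_i$, such that almost surely, for $0\le q\le p$,*

$$T(j,\ell)=\log D_q-\sum_{i=1}^q\log B_i+U_q,\qquad U_q=\sum_{i=q+1}^p\log\Big(1+\frac{A_i}{B_i}\Big)\ge0.\tag{A.2}$$

*Given $y_1,\dots,y_{i-1}$, the variables $A_i$ and $B_i$ are independent, $B_i\sim\chi^2_{\nu_i}$ with $\nu_i=n-k_\ell-i+1$, and $A_i$ is a possibly noncentral $\chi^2_d$ variable. It is central if $i>\gamma_j$.*

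**Lemma A.2.** *For each $\delta>0$ there is $\eta>0$ such that, for all large $n$, uniformly in the pair $(j,\ell)$ and in $0\le q\le p$,*

$$P\big(nU_q\le d\{(p-q)g_0-\delta p\}\big)\le e^{-\eta dp},\tag{A.3}$$

$$P\big(nU_q\ge dp(g_0+\delta)\big)\le e^{-\eta dp}\qquad\text{if }q\ge\gamma_j.\tag{A.4}$$

We now work in the HD framework, and write $\|\cdot\|$ for the Frobenius norm.

First let $\ell$ be a fixed set that strictly contains $j_*$. For the pair $(j_*,\ell)$ we have $\gamma_{j_*}=0$ and $T(j_*,\ell)=U_0$. Lemma A.2 with $q=0$ therefore gives

$$\frac{\mathcal L(\ell)-\mathcal L(j_*)}{p}\xrightarrow{p}-(k_\ell-k_*)g_0.\tag{A.5}$$

Next let $j\in\mathcal J_-$, and apply (A.2) to $(j,j_+)$ with $q=\gamma_j$. Put

$$\Delta=\mathrm{diag}(\lambda_{j,1},\dots,\lambda_{j,q}),\qquad H=Q_jM_q\Delta^{-1/2}.\tag{A.6}$$

By (A.1), $H'H=I_q$. Moreover,

$$E\|Q_jY_q\Delta^{-1/2}-H\|^2=E\|Q_j\mathcal E_q\Delta^{-1/2}\|^2\le\frac{qn}{\lambda_{j,q}}\to0.$$

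Since $q$ is fixed, it follows that $D_q/\det\Delta\xrightarrow{p}1$. We also have $B_i/n\xrightarrow{p}1$ for $i\le q$, and $U_q=O_p(1)$ by (A.4). Finally, $T(j_*,j_+)$ is either zero or, by (A.5), $O_p(1)$. Hence

$$\begin{aligned}\frac{\mathcal L(j)-\mathcal L(j_*)}{n}&=T(j,j_+)-T(j_*,j_+)\\&=\sum_{i=1}^{\gamma_j}\log\frac{\lambda_{j,i}}n+O_p(1)=\gamma_j\log p+O_p(1),\end{aligned}\tag{A.7}$$

where the last step uses assumption 2.

Add $m(j)-m(j_*)$ to the likelihood differences in (A.5) and (A.7). Under the conditions of (i), $P(\mathrm{IC}_m(j)>\mathrm{IC}_m(j_*))\to1$ for each of the finitely many candidates $j\ne j_*$. Under the condition of (ii), $P(\mathrm{IC}_m(j)<\mathrm{IC}_m(j_*))\to1$ for some candidate $j$. This proves both parts. ∎

### A.2. The proof of Lemma A.1

Let $V_i$ be the span of the columns of $X_j$ and $y_1,\dots,y_{i-1}$. Define $W_i$ in the same way with $X_\ell$ in place of $X_j$. Since $k_\ell+p<n$ and $Y$ has a density, $(X_\ell,Y)$ has full column rank almost surely. Thus $V_i\subset W_i$, and the orthogonal subspaces $W_i\cap V_i^\perp$ and $W_i^\perp$ have dimensions $d$ and $\nu_i$.

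Let $A_i$ and $B_i$ be the squared lengths of the projections of $y_i$ onto these two subspaces, respectively. Then

$$\mathrm{dist}^2(y_i,V_i)=A_i+B_i,\qquad \mathrm{dist}^2(y_i,W_i)=B_i.$$

A Gram determinant is the product of the squared lengths of the vectors produced by Gram–Schmidt orthogonalization. Applied to the columns of $Q_jY_q$ and $Q_\ell Y$, this gives

$$D_q=\prod_{i=1}^q(A_i+B_i),\qquad\det(Y'Q_\ell Y)=\prod_{i=1}^pB_i.$$

As $T(j,\ell)=\log\{D_p/\det(Y'Q_\ell Y)\}$, we obtain (A.2).

Given $y_1,\dots,y_{i-1}$, both subspaces are fixed and $y_i$ is normal with covariance matrix $I_n$. Its two projections are therefore independent, and their squared lengths are chi-square variables. By (A.1), the mean of $y_i$ lies in $W_i$, and it lies in $V_i$ if $i>\gamma_j$. So $B_i$ is always central, and $A_i$ is central if $i>\gamma_j$. ∎

### A.3. The proof of Lemma A.2

Choose $\varepsilon\in(0,1)$ such that $g_0/(1-\varepsilon)<g_0+\delta/2$ and $g_0/(1+\varepsilon)>g_0-\delta/2$. Put $t=\lceil\varepsilon(n-p)/4\rceil$. For large $n$ we have $k_\ell+2t\le\varepsilon(n-p)$. Hence, for $1\le i\le p$,

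$$\nu_i-2t\ge(1-\varepsilon)(n-i),\qquad \nu_i+d+2(t-1)\le(1+\varepsilon)(n-i).$$

Let $E_i$ denote expectation given $y_1,\dots,y_{i-1}$. If $A_i$ is central, then $(1+A_i/B_i)^{-1}$ is conditionally $\mathrm{Beta}(\nu_i/2,d/2)$. The integer moments of this distribution and the inequality $1+x\le e^x$ give

$$E_i\Big(1+\frac{A_i}{B_i}\Big)^{-t}=\prod_{s=0}^{t-1}\Big(1-\frac d{\nu_i+d+2s}\Big)\le\exp\Big\{-\frac{td}{(1+\varepsilon)(n-i)}\Big\},$$

$$E_i\Big(1+\frac{A_i}{B_i}\Big)^{t}=\prod_{s=1}^{t}\Big(1+\frac d{\nu_i-2s}\Big)\le\exp\Big\{\frac{td}{(1-\varepsilon)(n-i)}\Big\}.$$

The first upper bound also holds for noncentral $A_i$, because a noncentral $\chi_d^2$ variable is stochastically larger than a central one.

Put $\tau_q=\sum_{i=q+1}^pn/(n-i)$. As a Riemann sum, $\tau_0/p\to g_0$. Since the summands increase with $i$, we have $(p-q)\tau_0/p\le\tau_q\le\tau_0$. Conditioning successively for $i=p,\dots,q+1$, we obtain for large $n$

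$$Ee^{-tU_q}\le\exp\Big\{-\frac{td}{n}(p-q)\Big(g_0-\frac\delta2\Big)\Big\},$$

and, if $q\ge\gamma_j$,

$$Ee^{tU_q}\le\exp\Big\{\frac{td}{n}\,p\Big(g_0+\frac\delta2\Big)\Big\}.$$

By Markov's inequality, each of the probabilities in (A.3) and (A.4) is at most $\exp\{-\delta tdp/(2n)\}$. The lemma follows because $t/n\to\varepsilon(1-c_0)/4>0$. ∎

### A.4. The proof of Corollary 3.1

Put $r=k_j-k_*$. For the AIC, $m(j)-m(j_*)=2pr$. For the $\mathrm{AIC_c}$,

$$\frac{m(j)-m(j_*)}{p}=\frac{rn(2n-p-1)}{(n-p-k_j-1)(n-p-k_*-1)}\to\frac{r(2-c_0)}{(1-c_0)^2}.$$

Both differences are $o(n\log p)$, so C2-1 holds. For the AIC, C2-2 compares $2$ with $g_0$. For the $\mathrm{AIC_c}$, it always holds because $g_0\le(1-c_0)^{-1}<(2-c_0)/(1-c_0)^2$.

For the BIC, $m(j)-m(j_*)=pr\log n$. Thus C2-2 holds, and

$$\frac{m(j)-m(j_*)}{n\log p}=r\Big(c_{n,p}-\frac{c_{n,p}\log c_{n,p}}{\log p}\Big)\to rc_0.$$

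The additional term $pr$ of the CAIC changes neither conclusion. Theorem 3.1 now gives all the assertions. ∎

### A.5. The proof of Theorem 3.2

Throughout, $n$ is large and $\eta>0$ may decrease from line to line. Neither the threshold for $n$ nor $\eta$ depends on the models or on $q$.

First let $\ell\ne j_*$ be of the form $j_+$ with $j\in\mathcal J$. By C3-2, $m(\ell)-m(j_*)>p(k_\ell-k_*)(g_0+\delta_3/2)$. Applying (A.4) to $(j_*,\ell)$ with $q=0$ gives

$$P\big(\mathrm{IC}_m(\ell)\le\mathrm{IC}_m(j_*)\big)\le e^{-\eta p}.\tag{A.8}$$

Next let $j\in\mathcal J_-$. Consider the pair $(j,j_+)$, take $q$ from C3-1, and define $\Delta$ and $H$ by (A.6). The $q\times q$ matrix $G=H'\mathcal E_q$ has independent $N(0,1)$ entries. Fix $\delta\in(0,1)$ so small that

$$\delta+\log(1+\delta)-2\log(1-\delta)<\delta_2/2,$$

and consider the event on which

$$\|G\|^2\le\delta^2\lambda_{j,q},\qquad\max_{i\le q}B_i\le(1+\delta)n,\qquad nU_q>d\{(p-q)g_0-\delta p\}.\tag{A.9}$$

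We use the Chernoff bound $P(\chi_f^2>uf)\le\exp\{-f(u-1-\log u)/2\}$, valid for $u>1$. Here $\|G\|^2\sim\chi^2_{q^2}$, $\lambda_{j,q}>q^2n^{\delta_1}$, and each $B_i$ is stochastically smaller than $\chi_n^2$. Together with (A.3), this shows that (A.9) fails with probability at most

$$e^{-\eta n^{\delta_1}}+ne^{-\eta n}+e^{-\eta p}.\tag{A.10}$$

Suppose that (A.9) holds. The matrix $Q_j-HH'$ is positive semidefinite, and $H'Y_q=\Delta^{1/2}+G$. Every singular value of $I_q+\Delta^{-1/2}G$ is at least $1-\delta$. Therefore

$$D_q\ge\{\det(\Delta^{1/2}+G)\}^2\ge\beta_{j,q}^{\,q}(1-\delta)^{2q}.$$

Since $U_q\ge0$, $q\le d\le k_*=o(n)$ and $c_0<1$, we also have

$$\frac{U_q}q\ge\frac{U_q}d>\frac{(p-q)g_0-\delta p}{n}\ge-\log(1-c_0)-\delta.$$

Substituting these bounds and the bound on the $B_i$ into (A.2) yields

$$\frac{T(j,j_+)}q>\log\frac{\beta_{j,q}}{n(1-c_0)}-\frac{\delta_2}2>\frac{m(j_+)-m(j)}{qn}.$$

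The last inequality follows from C3-1, because $\{n-p-k_{j_+}+(q+1)/2\}/n\to1-c_0$ uniformly. Thus $\mathrm{IC}_m(j)>\mathrm{IC}_m(j_+)$ on the event (A.9).

There are at most $K$ exceptional events of each of the types (A.8) and (A.10). Outside their union, $\mathrm{IC}_m(j)>\mathrm{IC}_m(j_*)$ for all $j\in\mathcal J_+\setminus\{j_*\}$, and

$$\mathrm{IC}_m(j)>\mathrm{IC}_m(j_+)\ge\mathrm{IC}_m(j_*)\qquad\text{for all }j\in\mathcal J_-.$$

Hence $\hat j_m=j_*$ there, and the union bound gives (3.1). Its right-hand side tends to zero because $K=o(p^a)$ and $p<n$. ∎
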